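# Which feature interactions can be learned? A dichotomy for the acquisition of phonotactics within Optimality Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

An online model of the acquisition of phonotactics in Optimality Theory (OT) must find, from licit forms alone, a ranking that generates exactly the target language. This paper determines which kinds of markedness constraints allow that to be done efficiently, assuming P ≠ NP. Features are binary and combine freely. Each has an identity faithfulness constraint and a simple markedness constraint. Any number of further constraints are drawn from a fixed finite set of Boolean patterns, of any arity. If the patterns all belong to one of four explicit classes, an online model with polynomial time, memory and number of updates is correct on every language. For every other set of patterns, finding a correct ranking is NP-hard, even when the target language is listed in full. In particular, agreement constraints and doubly marked constraints are easy separately and hard together.

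**Keywords:** Language Acquisition; Phonotactics; Optimality Theory; Online algorithms; Dichotomy theorems.

## Description of the model

Thai has [t], [d] and [tʰ], but no stop that is both voiced and aspirated. English words can end in [ps] or [bz], but not in [pz]. In both cases, what is illicit is a combination of feature values. A child has to discover such gaps without ever being told that a form is illicit.

Magri (2011) asks which assumptions on feature interaction allow an online learner to do so within OT (Prince & Smolensky, 2004). He argues that cautious constraint promotion succeeds under two assumptions. One limits the *amount* of interaction: each feature interacts with at most one other. The other limits its *mode*: the marked combinations are phonologically plausible. Here I drop the limit on the amount and classify all the modes.

I use Magri's framework with total features and unrestricted candidates. A *form* is a vector in $\{0,1\}^N$, and every form is a candidate for every underlying form. A *pattern* is a Boolean function $\mu$, whose value 1 signals a violation. Given a finite set $\Gamma$ of patterns, a *$\Gamma$-system* consists of the constraints in (1). I write $n$ for their number.

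(1)

- a. For each feature $i$, the faithfulness constraint $F_i$, violated when the candidate $y$ differs from the underlying form at $i$.
- b. For each feature $i$, the markedness constraint $M_i(y)=y_i$.
- c. Any number of markedness constraints $\mu(y_{i_1},\dots,y_{i_k})$ with $\mu\in\Gamma$. The indices need not be distinct. They form the constraint's *scope*.

A ranking is a total order $\gg$ on the constraints. It maps each underlying form to the candidate whose violations are lexicographically least. The forms mapped to themselves are *licit*, and they make up the language that the ranking *generates*.

Apart from constants and the pattern $x$ of (1b), the patterns with at most two arguments are those in (2), up to the order of the arguments.

(2)

| Name | Violated when | Name | Violated when |
|---|---|---|---|
| AND (doubly marked) | $x\wedge y$ | AND′ | $\neg x\wedge\neg y$ |
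| OR | $x\vee y$ | OR′ | $\neg x\vee\neg y$ |
| IMP | $x\wedge\neg y$ | MIX | $\neg x\vee y$ |
| AGR (agreement) | $x\neq y$ | OCP | $x=y$ |
| NEG | $\neg x$ | | |

An *online model* is a deterministic algorithm that knows the system and keeps a memory state, which includes a current ranking. It receives licit forms of a target language of the system, one at a time. An *update* is a change of state. The model is *efficient* if the time per datum and the total number of updates are bounded by a polynomial in $n$. It is *correct* if its final ranking generates exactly the target whenever every licit form is presented infinitely often. This definition covers error-driven re-ranking rules, with or without promotion. It also allows additional memory, and updates that are not triggered by errors.

Consider the four classes of patterns in (3). Constant patterns and idle arguments are ignored throughout.

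(3)

- a. The conjunctions $x_1\wedge\dots\wedge x_k$ together with the disjunctions $x_1\vee\dots\vee x_k$.
- b. The parities $x_1\oplus\dots\oplus x_k$ together with their negations.
- c. $x$, NEG, AGR, OR.
- d. $x$, NEG, AGR, OR′.

**Theorem 1** *Let $\Gamma$ be a finite set of patterns.*

*(i) If $\Gamma$ is contained in one of the classes (3), there is an efficient and correct online model for $\Gamma$-systems.*

*(ii) Otherwise, it is NP-hard to decide whether some ranking of a given $\Gamma$-system generates exactly a given list of forms. Moreover, no efficient and correct online model for $\Gamma$-systems exists unless P = NP.* ■

The patterns that Magri counts as plausible are $x$, NEG, AND, IMP, AGR and OCP. For them the result takes a simple form.

**Corollary 1** *Let $\Gamma$ consist of plausible patterns. If $\Gamma\subseteq\{x,\mathrm{AND}\}$ or $\Gamma\subseteq\{x,\mathrm{NEG},\mathrm{AGR},\mathrm{OCP}\}$, a correct model is obtained by starting with markedness on top and demoting below all faithfulness constraints each markedness constraint that a datum violates. In every other case, no efficient and correct model exists unless P = NP.* ■

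Thus, once the amount of interaction is unrestricted, promotion does not enlarge the family of plausible pattern sets that can be learned efficiently. The difficulty arises already with the two constraint types that describe Thai and English above, which are Magri's own examples.

**Corollary 2** *Part (ii) of Theorem 1 holds for $\Gamma=\{\mathrm{AND},\mathrm{AGR}\}$ even if each feature interacts with at most three others.* ■

Plausibility is not necessary for learnability either, since OR and OR′ are implausible by Magri's criterion.

The closest earlier result is due to Magri (2010, 2013). He proves, also by reduction from an ordering problem, that finding a most restrictive consistent ranking is intractable when constraints and candidates are arbitrary. He concludes that specific families of constraints should be studied. Theorem 1 does this for all the families (1).

On the positive side, Hayes (2004) and Prince and Tesar (2004) give heuristics for restrictiveness. Magri (n.d., 2014) analyzes error-driven models, with guarantees for languages in which the relative ranking of faithfulness constraints is irrelevant. The positive half of Corollary 1 is of that kind. In classes (3a), (3c) and (3d), that ranking does matter. Magri (2011) also refers to a manuscript with further positive cases, which I have not seen.

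Eisner (2000) proves hardness results for finding a merely consistent ranking. Theorem 1 is modeled on the dichotomies of Schaefer (1978) and Kavvadias and Sideri (1998) for inviolable constraints, but its boundary is different. For instance, IMP alone is hard here.

The hardness results are worst-case statements about growing feature sets. The models for (3a), (3c) and (3d) use memory beyond a ranking and are not purely error-driven. The case in which each feature interacts with at most two others is left open.

## Rankings as sieves

Fix a ranking with language $L$. Write $i\prec j$ if $F_i\gg F_j$. Write $x\sim_i y$ if the forms $x,y$ agree on all features $\prec i$ and on all markedness constraints above $F_i$. A markedness constraint is *unviolated* if no licit form violates it.

The ranking acts as a sieve, much like the successive divisions of Dresher (2009). Start with one *block* containing all forms, and go down the ranking. Each $F_i$ splits every block according to feature $i$. Each markedness constraint discards its violators from every block that contains a non-violator.

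**Fact 1** *The forms that survive the sieve are the licit ones. Furthermore:*

- *a. Every output is licit. Hence $L$ is unchanged if the forms are restricted to a superset of $L$, or if unviolated constraints are moved to the top.*
- *b. If two licit forms agree on all features $\prec i$, they are related by $\sim_i$.*
- *c. If $x$ is licit and $x\sim_i y$, some licit form agrees with $y$ on all features $\preceq i$.*
- *d. The first feature that is not constant on $L$ is preserved in the output of every underlying form.* ■

*Proof.* The evaluation of an underlying form follows one block down the sieve. At each split, it chooses the part that agrees with the underlying form. The final blocks are singletons. So every output survives, and every survivor is its own output. This gives (a), a familiar idempotency property (see Magri, 2018).

No block is ever emptied, so every block contains a licit form. The blocks just before $F_i$ are therefore the $\sim_i$-classes of the licit forms, and distinct blocks differ on some feature $\prec i$. This gives (b). For (c), take a licit form in the block that contains $y$ just after $F_i$. For (d), note that this feature makes the first split. □

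To build rankings, list the features in some order. Give each feature $b$ a *group*, that is, a sequence of markedness constraints that mention only $b$ and earlier features. Rank the first group, then the first feature's faithfulness constraint, then the second group, and so on. Put unused constraints at the bottom. Call the result a *sequential* ranking. The sieve immediately gives the following.

**Fact 2** *The language of a sequential ranking is obtained feature by feature. Given the earlier values, $b$ takes the value preferred by the first constraint in its group that has a preference. If none has one, $b$ takes either value.* ■

A *truncation* of a form resets to 0 all features from some point of the order $\prec$ onward. Let $x|_M$ be the truncation that resets the features whose faithfulness constraints are below $M$.

**Fact 3** *If all markedness constraints are monotone, then $x$ is licit iff $M(x)=M(x|_M)$ for every markedness constraint $M$. Truncations of licit forms are licit.* ■

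*Proof.* If $M(x)>M(x|_M)$, then $x|_M$ beats the faithful candidate $x$: it is better on $M$ and no worse on anything above $M$. Conversely, a candidate $u$ that beats $x$ does so on some markedness constraint $M$, and it agrees with $x$ on the features above $M$. Hence $M(x)>M(u)\ge M(x|_M)$.

If $x'$ is a truncation of a licit $x$, then for each $M$ either $x'|_M=x'$ or $x'|_M=x|_M\le x'\le x$. In both cases $M(x')=M(x'|_M)$. □

A *cluster* is a connected component of the graph that the unviolated AGR constraints define on the features. The features of a cluster are equal on $L$, so I treat the cluster as one variable.

**Fact 4** *Suppose every markedness constraint is a disjunction, NEG or AGR, where the $M_i$ count as disjunctions but need not be present. Then $L$ is defined by a* program*: an ordering of the clusters, with one line for each cluster $b$, of one of the two shapes in (4).*

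(4) *free:* $b\le g_b$; *derived:* $b=\sigma\wedge g_b$.

*Here $g_b$ is a conjunction of* clauses*. Each clause is a disjunction of earlier clusters taken from the scope of one disjunctive constraint that mentions $b$. The* source *$\sigma$ is either 1, which requires a NEG constraint on $b$, or an earlier cluster linked to $b$ by AGR.* ■

*Proof.* Move the unviolated AGR constraints to the top. Below them, the sieve maintains the following invariant. Some clusters are *closed* and have fixed values in each block. Each *open* cluster $b$ varies independently, subject to a bound $b\le g_b$ that depends on closed clusters only. Initially all clusters are open and $g_b=1$.

- A faithfulness constraint on an open $b$ closes it with the line $b\le g_b$.
- NEG on an open $b$ closes it with the line $b=g_b$.
- AGR between a closed $\sigma$ and an open $b$ closes $b$ with the line $b=\sigma\wedge g_b$.
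- A disjunction adds a clause to $g_b$ for each open $b$ in its scope. The clause consists of the closed clusters in the scope, and an empty clause has value 0.

AGR between two distinct open clusters cannot occur. It would be satisfiable in every block, and hence unviolated. Constraints on closed clusters alone have no effect. □

## Correctness

This section proves part (i) of Theorem 1. Let $L$ be the target language.

### Parities

For class (3b), the blocks at each stage of the sieve are cosets of one subspace over $\mathrm{GF}(2)$. Indeed, each constraint is either constant on every block or halves every block. A markedness constraint of the first kind discards nothing, and one of the second kind is unviolated. So $L$ is the set of forms that satisfy all unviolated constraints. By Fact 3, the same holds if all patterns are conjunctions.

In both cases, the model of Corollary 1 eventually has exactly the unviolated constraints above the faithfulness constraints. It then generates $L$, and it has made at most $n$ updates.

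The remaining models keep a *record* of the value combinations observed on each scope and on each pair of features. The record grows polynomially many times and is eventually complete. Each time it grows, the model restarts a second procedure, which assumes that the record is complete. That procedure is suspended until the next restart if one of its steps is undefined or it exceeds its polynomial bound on updates. It therefore suffices to analyze it with a complete record.

### Conjunctions and disjunctions

For class (3a), Fact 3 shows that a form is licit iff its values on every scope have been recorded. So the model can test licitness.

The *core* of a disjunction $M$ is the set of features $a$ such that some licit form has $a$ as its only 1 in the scope of $M$. By Fact 3, the target ranks $F_a$ above $M$ for every $a$ in the core. Every licit violator of $M$ has a 1 in the core, as we see by truncating it just after its first 1 in the scope.

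The model gives each feature a level $\lambda_i$, initially 1. It orders the faithfulness constraints by increasing level, breaking ties by index. It puts unviolated constraints on top and each violated disjunction just below the last faithfulness constraint of its core. The remaining conjunctions go at the bottom. By Fact 3, this ranking generates every form of $L$. The update rule is (5).

(5) If raising a single feature $i$ of the datum from 0 to 1 yields an illicit form that the current ranking generates, increase $\lambda_i$ by 1, for one such $i$.

Thus it is faithfulness constraints that get demoted. The convergence argument adapts that of Tesar and Smolensky (1998). Let $p_i$ be the position of feature $i$ in the target order. I claim that $\lambda_i\le p_i$ at all times.

Suppose (5) applies to the datum $x$, yielding $y$. Under the target ranking, $y$ fails the condition of Fact 3 for some $M$. This $M$ is violated in $L$, since otherwise it would currently be on top and exclude $y$. It is not a conjunction, since a conjunction that fails the condition has a feature below it and is therefore unviolated.

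So $M$ is a disjunction, and all the 1's of $y$ in its scope lie below $M$ in the target. As $x$ is licit, $i$ is the only such 1. The current ranking generates $y$, so it has $F_i$ above $M$. Hence some core feature $a$ satisfies
$$\lambda_i\le\lambda_a\le p_a<p_i .$$
The claim survives the update, and there are at most $N^2$ updates.

Suppose the final ranking generated an illicit form. Take its shortest illicit truncation in the final order, which is also generated. The zero form is licit, so this truncation arises from a licit form by raising one feature. That licit form would trigger (5) again. So the model is correct.

### Agreement with binary disjunction

Complementing all features turns class (3d) into class (3c), except that some $M_i$ may then be missing. I treat (3c) without assuming their presence. The record reveals the clusters, which clusters are 0 throughout $L$, and which inequalities $b\le a$ hold throughout $L$.

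Take a program for $L$ from Fact 4. Giving every cluster the largest value its line allows yields the largest licit form. If $b$ is 0 in that form, then its source or one of its clauses is 0 throughout $L$. It cannot be the source, since the AGR constraint would then be unviolated. So $b$ is in the scope of an unviolated disjunction. The model puts all unviolated disjunctions and AGR constraints on top, which takes care of the zero clusters.

Group the other clusters into *classes* of clusters that are equal on $L$. Say that $a$ is *larger* than $b$ if $b\le a$ on $L$ and they are in different classes. Let $u_b$ be the conjunction of all clusters larger than $b$. Let $g_b^*$ be the conjunction of those larger clusters that are linked to $b$ by OR. An *available source* for $b$ is 1, if $b$ carries NEG, or a larger cluster linked to $b$ by AGR. The lines in (6) are *admissible*, where $\sigma$ is any available source.

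(6)

- a. $b\le g_b^*$, provided the identity $g_b^*=u_b$ holds on $L$ and the identity $b=u_b$ does not.
- b. $b=\sigma\wedge g_b^*$, provided this identity holds on $L$.
- c. $b=\sigma\wedge a$, provided $a$ is in the class of $b$ and is linked to $b$ by OR.

A *selection* chooses an admissible line for each nonzero cluster, with no cyclic dependency and at most one line (6a) per class. I claim that a selection exists and that every selection defines $L$.

In the target program, the line of a nonzero cluster $b$ mentions only clusters that are $\ge b$ on $L$. So we may reorder the program class by class, larger classes first, keeping the order within each class. Let $b$ be the first member of a class. There are two cases.

- *Its line is free.* Whenever $g_b=1$, the earlier values extend to a licit form with $b=1$, so $u_b=1$. As $u_b\le g_b^*\le g_b$, these three are equal on $L$. The value $b=0$ is also possible, so (6a) is admissible.
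- *Its line is derived.* Then $b\le u_b\le\sigma\wedge g_b^*\le\sigma\wedge g_b=b$ on $L$. So (6b) is admissible and $b=u_b$.

Later members of the class must equal $b$, so they are derived. If the line of such a member mentions a classmate, a line (6c) with that classmate is admissible. Otherwise (6b) is admissible, by the same inequalities. So a selection exists.

The argument also describes $L$. Given licit values for the preceding classes, the class takes any common value $\le u_b$ in the first case, and the value $u_b$ in the second. In the first case no line (6b) is admissible in the class, since it would imply $b=u_b$. In the second case no line (6a) is. So every selection gives the class exactly these values, and the claim follows by induction on the classes.

A selection is found class by class. Start from all clusters that have a line (6b), or try each line (6a) in turn, and propagate along lines (6c). Fact 2 turns the selection into a ranking: each group lists the line's OR constraints, followed by the constraint for its source, if any.

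Admissibility depends on polynomially many identities. The model assumes each of them until a datum refutes it, and recomputes its ranking after each refutation. It is therefore efficient and correct. This completes part (i).

## Intractability

Call $\Gamma$ *hard* if instances of some NP-complete problem can be mapped in polynomial time to a $\Gamma$-system and a list $L$ of forms, with the properties in (7).

(7)

- a. If the instance has a solution, some ranking generates $L$.
- b. From any ranking that generates $L$, a solution can be computed in polynomial time.

Hardness gives both claims of part (ii). The first is immediate. For the second, take an efficient and correct model with bound $p(n)$. Feed it the list $p(n)+1$ times, stopping it if it exceeds its time bound. If the instance has a solution, some pass causes no update. The model has then reached its final ranking, which generates $L$. Decoding that ranking and checking the result decides the instance in polynomial time.

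A *minor* of a pattern is obtained by substituting variables, not necessarily distinct, or constants for its arguments. It is a *0-minor* if the constant 1 is not used. Let $\Gamma_0$ and $\Gamma_1$ be the sets of 0-minors and of minors of patterns in $\Gamma$.

**Fact 5** *If $\Gamma_0$ is hard, so is $\Gamma$. If $\Gamma_0$ contains NEG or OR and $\Gamma_1$ is hard, then $\Gamma$ is hard.* ■

*Proof.* To simulate the constant 0, add a feature $o$ that is 0 in all listed forms. Ranking $M_o$ on top gives (7a), and Fact 1a gives (7b). With NEG, the constant 1 is simulated in the same way.

With OR, take two disjoint copies of the $\Gamma_1$-system, and use one new feature $s$ in place of the constant 1. Add $\mathrm{OR}(s,v)$ for every other feature $v$. The new list consists of the zero form and all forms $(1,x,x')$ with $x,x'\in L$. For (7a), rank $F_s$ first, then the new OR constraints, then the two copies, and finally $M_s$.

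For (7b), take a ranking that generates the new list. Let $i$ be its first feature that is not constant on the list. By symmetry, assume that $i$ is not in the first copy. Choose $x'\in L$ such that the forms $(1,y,x')$ have value 1 at $i$. By Fact 1d, the output of $(1,y,x')$ is not the zero form. So it is some $(1,z,z')$ with $z\in L$.

This output beats every other candidate $(1,u,z')$. Hence the ranking induced on the first copy maps $y$ to $z$. If $y\in L$, then $z=y$. So the induced ranking generates $L$. □

The *mirror image* of a pattern is obtained by negating all its arguments. The reductions needed for Theorem 1 are collected in the next fact, which is proved in the Appendix.

**Fact 6** *The following sets are hard, and so are the mirror images of those that contain NEG, with NEG added.*

- *a. $\{\mathrm{AND},\mathrm{AGR}\}$, $\{\mathrm{AND},\mathrm{NEG}\}$, $\{\mathrm{MIX},\mathrm{NEG}\}$, $\{\mathrm{OR},\mathrm{OCP},\mathrm{NEG}\}$, $\{\mathrm{IMP}\}$ and $\{\mathrm{OR},\mathrm{OR}'\}$.*
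- *b. $\{\mathrm{AND},\mu\}$, where $\mu(a,k,b)$ is $a\wedge(k\vee b)$, the majority of $a,k,b$, or $k\vee(a\wedge b)$.*
- *c. $\{\mathrm{OR},\ x\vee y\vee z,\ \mathrm{NEG}\}$.* ■

*Proof of Theorem 1(ii).* Let $\Gamma$ be contained in none of the classes (3). I use the following test. Fix $e\in\{0,1\}$. Consider the minors of $\mu$ that put $x$ on one set of arguments, $y$ on a disjoint set, and $e$ elsewhere.

If all these minors are monotone, so is $\mu$, because any two comparable inputs occur as comparable inputs of one such minor. If all are affine (constant or in class (3b)), so is $\mu$, because flipping disjoint sets of arguments then has additive effects modulo 2.

*Case 1: all patterns are monotone.* Some $\mu$ is neither a conjunction nor a disjunction. It has two minimal violating sets of arguments $P\ne Q$ with $|P|\ge2$. Put $b$ on one element of $P\setminus Q$ and $a$ on the rest of $P$. Put $k$ on $Q\setminus P$ and 0 elsewhere.

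This minor is violated by $\{a,b\}$ and by $\{a,k\}$, but by neither $a$ nor $b$ alone. It is therefore one of the three patterns of Fact 6b. Setting $k=0$ gives AND. So $\Gamma$ is hard by Fact 5.

In the other cases, some pattern is not monotone and some pattern is not affine.

*Case 2: $\Gamma_0$ contains neither NEG nor OR.* Every nonconstant pattern vanishes on the zero input, since otherwise NEG would be a 0-minor. Apply the test with $e=0$. The non-monotone pattern yields IMP or AGR, and the non-affine pattern yields IMP or AND. Facts 5 and 6a apply.

*Case 3: $\Gamma_0$ contains NEG or OR.* By Fact 5, it suffices to show that $\Gamma_1$ is hard. It contains NEG, because some pattern is not monotone. It also contains a non-affine binary pattern. If that pattern is AND, AND′, IMP or MIX, Fact 6 applies.

Otherwise it is OR or OR′. By mirror symmetry, which exchanges (3c) and (3d), assume it is OR. If $\Gamma_1$ also contains OR′ or OCP, Fact 6a applies. So we may assume that every binary minor is constant or in class (3c).

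Since $\Gamma$ is not contained in (3c), some $\mu\in\Gamma$ depends on at least three arguments. Apply the test with $e=1$. If $\mu(1,\dots,1)=0$, the only possible minors are $0$, NEG and AGR. Then $\mu$ is affine and has OCP as a minor, which was excluded.

So $\mu(1,\dots,1)=1$, and the only possible minors are $1$, a single variable, and OR. Then $\mu$ is monotone. Having no AND minor, it is a disjunction. Hence $x\vee y\vee z\in\Gamma_1$, and Fact 6c applies. □

Corollary 1 follows from Theorem 1 and the subsection on parities. For Corollary 2, take the hard $\{\mathrm{AND},\mathrm{AGR}\}$-systems. Replace each feature by a path of copies linked by AGR, and attach each original binary constraint to its own copies. Give all copies of a feature the same value in the listed forms. Ranking the new constraints on top gives (7a), and Fact 1a gives (7b).

## Appendix: proof of Fact 6

Whenever NEG is available, the systems below have NEG on every feature. Complementing all features then exchanges these constraints with the $M_i$, which proves the claim about mirror images.

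### An ordering problem

An instance of BETWEENNESS lists triples $(x,y,z)$ of distinct elements. It asks for a linear order in which $y$ lies between $x$ and $z$ for every triple. The problem is NP-complete (Opatrny, 1979). Each triple amounts to two conditions, "$x\prec y$ or $z\prec y$" and "$y\prec x$ or $y\prec z$". Both have the shape (8).

(8) $c\prec f$ or $d\prec e$.

Make two copies of the elements, with colors 0 and 1. In each condition, take $c,f$ from copy 0 and $d,e$ from copy 1. For all $x\ne y$, add the condition "$x^0\prec y^0$ or $y^1\prec x^1$". These extra conditions force the two copies to be ordered alike.

For each condition (8), add new elements $\alpha,p$ of color 1 and $\beta,q$ of color 0, and the four *links* in (9). Let $V$ be the set of all elements.

(9) $(\alpha,c,\beta)$, $(\beta,d,\alpha)$, $(p,\beta,f)$, $(q,\alpha,e)$.

In a link $(a,k,b)$, call $a$ the *carrier*, $k$ the *key*, $b$ the *target*, and $\{a,b\}$ the *conflict*. An order on $V$ is *good* if every conflict has a *witness*: a link with that conflict whose target comes after its carrier and its key.

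A good order has $\beta\prec f$ and $\alpha\prec e$, and either $c\prec\beta$ or $d\prec\alpha$. So it satisfies (8). Conversely, an order satisfying all conditions (8) extends to a good one. If $c\prec f$, put $p,q,\alpha$ before all the original elements and $\beta$ just before $f$. The other case is symmetric. It thus suffices to encode good orders.

Let $H$ be the graph that joins each carrier to its key and to its target. The following properties can be read off (9).

- Every edge of $H$ joins opposite colors, so $H$ has no triangles.
- Each element is the carrier of at most one link.
- A link that contains both members of a conflict has that conflict.
- If the key of a link is itself a carrier, then the link's carrier occurs in no other link, and the key's own key is not a carrier.

Call a subset of $V$ *permitted* if it is empty, a singleton, or a carrier–key pair. These are the cliques of $H$ other than the conflicts. From now on, I identify a form with its set of features of value 1.

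### Proof of Fact 6b

First let $\mu$ be $a\wedge(k\vee b)$ or majority. The features are the elements of $V$. Put $\mu(a,k,b)$ on every link and AND on every non-edge of $H$. Let $L$ consist of the permitted sets.

Given a good order, rank the AND constraints on top and the faithfulness constraints in that order. Put the constraint of each witness just above the faithfulness constraint of its target, and the rest at the bottom. By Fact 3, the AND constraints leave exactly the cliques of $H$, and the witnesses remove exactly the conflicts.

Conversely, let a ranking generate $L$. By Fact 3, each conflict violates some $M$ that is above the faithfulness constraint of one of its members. Neither member violates $M$ alone, since singletons are licit. So $M$ belongs to a link $(a,k,b)$ with that conflict. The licit set $\{a,k\}$ violates $M$, while its proper subsets do not. So $F_a$ and $F_k$ are above $M$, and $F_b$ is below it. The order is good.

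Now let $\mu=k\vee(a\wedge b)$. Use a single copy of the BETWEENNESS elements, so that $c=d$ or $e=f$ in each condition (8). Add to (9) the links $(\beta,p,f)$ and $(\alpha,q,e)$. Put $\mu$ on every link and AND on every pair that is not a conflict. Let $L$ consist of the empty set and the singletons.

The order built above from a solution is good for the added links too. Rank as before. A licit form that contains a conflict must then contain the key of its witness. But no carrier–key pair is a conflict, so an AND constraint excludes such a form. Hence the language is $L$.

Conversely, as before, each conflict violates the constraint $M$ of one of its links, with a member of the conflict below $M$. The key of that link is above $M$, since it is licit alone. So some key of each conflict precedes the conflict's later member.

Applied to $\{p,f\}$ and $\{\beta,f\}$, this shows that $f$ is the last of $p,\beta,f$. Likewise $e$ is the last of $q,\alpha,e$. Applied to $\{\alpha,\beta\}$, it shows that $\min(c,d)\prec\max(\alpha,\beta)\prec\max(e,f)$. As $c=d$ or $e=f$, this is (8). □

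### Proof of Fact 6a

Return to the two-colored instance with the links (9). The *base features* are the elements of $V$. For each link $(a,k,b)$, add a *relay* feature $r_a$, whose intended value is $a\wedge\neg k$. For $X\subseteq V$, let $[X]$ be $X$ together with the relays whose intended value on $X$ is 1. There may be further features, called *controls*. One argument gives (7b) for all six sets of patterns.

**Fact 7** *Suppose a ranking generates a language $L$, and the following hold.*

- *a. Every markedness constraint mentions at most two features. A relay shares constraints only with its carrier, key and target. The ends of an edge of $H$ share no constraint.*
- *b. In every licit form, the relays have their intended values and no conflict is contained in the form.*
- *c. For each edge of $H$, some setting of the controls makes $[X]$ licit for every permitted subset $X$ of that edge.*

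*Then $\prec$ is a good order on $V$.* ■

*Proof.* Let $(a,k,b)$ be a link, and let $j$ be the later of $a$ and $k$. I first prove (10).

(10) $j\prec r_a$, and $[a]\sim_j\{a\}$ under every setting of the controls.

Treat first the links whose key is not a carrier, and then the others. In either case we then know that $k$ is the first feature in $[k]$.

Set the controls as in (c) for the edge $\{a,k\}$. The forms $\emptyset$, $[a]$, $[k]$ and $[a,k]=\{a\}\cup[k]$ are licit. No constraint mentions both $a$ and a feature in $[k]$. Hence every markedness constraint satisfies
$$M(\{a\})+M([k])=M(\emptyset)+M([a,k]).$$
If $j=k$, Fact 1b gives $\emptyset\sim_j[k]$, and so $\{a\}\sim_j[a,k]$. If $j=a$, it gives $[k]\sim_j[a,k]$, and so $\{a\}\sim_j\emptyset$. Either way, $\{a\}\sim_j x$ for a licit $x$.

By Fact 1c, some licit form agrees with $\{a\}$ on all features $\preceq j$. That form has $a=1$ and $k=0$, hence $r_a=1$. Therefore $j\prec r_a$. Now Fact 1b gives $[a]\sim_j x\sim_j\{a\}$. Only constraints on $r_a$ can distinguish $[a]$ from $\{a\}$, and they mention no control. This proves (10).

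Suppose that a conflict $\{u,v\}$ with $u\prec v$ has no witness. Then $v$ precedes the key of $u$, if $u$ is a carrier. By (10), any relay of $u$ or $v$ comes after $v$, and $[u]\sim_v\{u\}$ and $[v]\sim_v\{v\}$. For non-carriers these relations are trivial.

Set the controls as in (c) for the edge $\{u,v\}$. Fact 1b gives $[v]\sim_v\emptyset$, hence $\{v\}\sim_v\emptyset$. Since $u$ and $v$ share no constraint, it follows that $\{u,v\}\sim_v\{u\}\sim_v[u]$. By Fact 1c, some licit form contains both $u$ and $v$. This contradicts (b). □

It remains to build the systems and prove (7a). A constraint *inhibits $v$ by $u$* if it prefers $v=0$ when $u=1$ and has no preference when $u=0$. A sequence of constraints *copies $u$ to $v$* if it always selects $v=u$.

*The first four sets.* There are no controls, and $L$ consists of the forms $[X]$ with $X$ permitted. A relay is a *neighbor* of its carrier, key and target. Two base features are neighbors if they are not joined in $H$. Put every available constraint on every feature and on every pair of neighbors.

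Given a good order, insert each relay just after the later of its carrier and key. Build a sequential ranking with the groups in (11).

(11)

- a. For a relay: inhibit it by its key, then copy its carrier.
- b. For a base feature $v$: inhibit it by every earlier base neighbor and by every earlier relay with target $v$.

By Fact 2, the relays get their intended values, and the base features of value 1 form a clique of $H$. That clique is not a conflict, since the witness's relay would then be 1 and would inhibit its target. No permitted set is excluded. So the language is $L$.

With AND and AGR, inhibiting and copying are directly available. For the other three sets, give each feature $v$ a partner $\bar v$, equal to $\neg v$ in all listed forms and placed just after $v$. Let $v$ and $\bar v$ be neighbors, and extend the neighbor relation to partners.

- With AND or MIX, inhibition is directly available. The group of $\bar v$ inhibits it by $v$ and then applies NEG.
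- With OR and OCP, the group of $\bar v$ is $\mathrm{OCP}(v,\bar v)$. The constraint $\mathrm{OR}(\bar u,v)$ inhibits $v$ by $u$, and $\mathrm{OR}(u,v)$ inhibits $v$ by $\bar u$.

In all three cases, $u$ is copied to $v$ by inhibiting $v$ by $\bar u$ and then applying NEG.

For (7b), use Fact 1a to restrict to forms with $\bar v=\neg v$. The lower of $F_v,F_{\bar v}$ becomes inert, and each pair of partners becomes one feature. Fact 7 then applies.

*The last two sets.* Both $\{\mathrm{IMP}\}$ and $\{\mathrm{OR},\mathrm{OR}'\}$ provide two kinds of constraints. A *down* constraint prefers $v=0$ when $u=0$. An *up* constraint prefers $v=1$ when $u=1$. Each has no preference otherwise.

In a sequential ranking, these constraints compute monotone circuits. For a conjunction, go down from both inputs and then up from one. For a disjunction, do the reverse.

Give each relay the color of its carrier, and *store* the features of color 1 in complemented form. In stored values, an inhibition between opposite colors is an up or a down constraint. Copying a carrier takes one of each. So (11a) and the relay inhibitions in (11b) are available. The inhibitions between base features are replaced by controls, as follows.

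Let $s$ be the base-2 logarithm of the number of edges of $H$, rounded up. Take $2s$ control bits, which form an *address*. Since $\binom{2s}{s}\ge2^s$, we can assign an edge to every address with exactly $s$ ones so that all edges are used. For each $v\in V$, define functions $h_v^-\le h_v^+$ of the address by (12).

(12)

- a. With fewer than $s$ ones, both are 0. With more than $s$ ones, both are 1.
- b. With exactly $s$ ones, $(h_v^-,h_v^+)=(0,1)$ if $v$ is in the assigned edge. Otherwise both equal the color of $v$.

These functions are monotone. As there are polynomially many addresses, they have monotone circuits of polynomial size. Add the gates as further controls.

The neighbors are now these: each gate and its inputs; each $v$ and the two gates $h_v^\pm$; each relay and the three members of its link. Put up and down constraints, in both directions, on every pair of neighbors.

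The list $L$ contains the following forms, with all gates correctly evaluated. At an address with $s$ ones, it contains $[X]$ for each permitted subset $X$ of the assigned edge. At any other address, it contains the one form whose stored base features are all 0 in the lower case of (12a), or all 1 in the upper case, with intended relay values.

This list has polynomial size. Conflicts have two colors, so no listed form contains one. Hence Fact 7 applies, in the uncomplemented values.

For (7a), place the address bits first, with empty groups, and then the gates. Continue with the good order, with relays inserted and treated as in (11a). The group of a base feature $v$ goes up from $h_v^-$, goes down from $h_v^+$, and then inhibits $v$ by the earlier relays with target $v$.

The bounds fix all base features except the ends of the assigned edge, if there is one. The inhibitions exclude that edge exactly when it is a conflict. By Fact 2, the language is $L$. □

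### Proof of Fact 6c

The *column* of a feature is the function it defines on $L$. The next fact is a version of the correspondence between the elements of an antimatroid and its meet-irreducible sets (see Edelman, 1980).

**Fact 8** *Let $L$ contain the all-ones form and be defined by a program on single features, with lines $b\le g_b$ or $b=g_b$ and arbitrary monotone $g_b$. Then the free features have distinct columns, and the set of these columns depends on $L$ alone.* ■

*Proof.* Call a free feature $b$ *addable* at a licit $x$ if $x_b=0$ and $g_b(x)=1$. Raising it and recomputing the derived features gives a licit form. If $x<x'$ are licit, the first feature on which they differ is addable at $x$. So the immediate successors of $x$ in $L$, under the coordinatewise order, correspond to the addable features.

The feature $b$ is the only addable one iff $x_b=0$ and every other feature equals its right-hand side. This describes exactly one form, the largest licit form with $b=0$. Thus the free features correspond bijectively to the forms with exactly one immediate successor. The column of each vanishes exactly at and below the corresponding form. □

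Reduce from SAT, with nonempty clauses $C_1,\dots,C_m$ over variables $1,\dots,m'$. The listed forms are indexed by the settings of binary *parameters* that satisfy (13). There are polynomially many such settings.

(13) $h_1\le\dots\le h_m$ and $c\vee d\ge z_1\ge\dots\ge z_m\ge w_1\ge\dots\ge w_{m'}$.

The features are $c$, $d$, the $h_j$, the $z_j$, and those in (14).

(14)

- a. For each variable $v$, its two literals $\ell$, both with value $w_v$.
- b. $y_{j\ell}=h_j\vee\ell$, for each $\ell\in C_j$.
- c. $\kappa=c\wedge\bigwedge_j(z_j\vee h_j)$.
- d. $t_v=w_v\wedge\kappa$ and $t'_v=w_v\wedge d$, for each variable $v$.

On $L$ we have $t_v=w_v\wedge c$, hence $t_v\vee t'_v=w_v$. We also have $z_j\vee y_{j\ell}=z_j\vee h_j$.

Put NEG on every feature, and a disjunction on each of the following scopes:

- $\{c,d,z_1\}$, and each pair of consecutive members of the chains $h_1,\dots,h_m$ and $z_1,\dots,z_m,w_1,\dots,w_{m'}$, with either literal standing for $w_v$;
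- $\{c,\kappa\}$, and $\{h_j,\ell,y_{j\ell}\}$ and $\{z_j,y_{j\ell},\kappa\}$ for each $\ell\in C_j$;
- $\{\kappa,t_v\}$, $\{d,t'_v\}$, $\{\ell,t_v\}$, $\{\ell,t'_v\}$ and $\{t_v,t'_v,\ell\}$, for each literal $\ell$ of $v$.

Given a satisfying assignment, begin with the free features $c,d,h_m,\dots,h_1,z_1,\dots,z_m$ and the true literals, bounded as in (13). Then derive, in order:

1. the $y_{j\ell}$ with $\ell$ true;
2. $\kappa$, as $c\wedge\bigwedge_j(z_j\vee y_{j\ell})$, using one true literal $\ell$ of each $C_j$;
3. all $t_v$ and $t'_v$;
4. each false literal, as $t_v\vee t'_v$;
5. the remaining $y_{j\ell}$.

Each line is realized by its disjunctions, followed by NEG if the line is derived. By Fact 2, this gives (7a).

Conversely, let a ranking generate $L$, and compute its program as in the proof of Fact 4. Write $<$ for the order of its lines. By (13), (14) and Fact 8, the free columns are those of the parameters. So $\kappa$, the $t_v$ and the $y_{j\ell}$ are derived, and at most one literal of each variable is free.

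If a derived feature $b$ is 0 in a licit form, some clause of its line is 0 there. That clause consists of earlier features from one scope containing $b$. It is $\ge b$ throughout $L$, and in particular it is nonempty. I apply this four times, setting all unmentioned parameters to 1.

1. For $t_v$, set $c=0$. The only vanishing feature that shares a scope with $t_v$ is $\kappa$. So $\kappa<t_v$.

2. For a derived literal $\ell$ of $v$, set $w_v,\dots,w_{m'}$ to 0. The vanishing features that share a scope with $\ell$ are $t_v$, $t'_v$ and the literals of $v+1$. None of them alone is $\ge\ell$ on $L$, so the clause is $t_v\vee t'_v$. Hence $\kappa<t_v<\ell$.

3. For $y_{j\ell}$, with $\ell$ a literal of $v$, set $h_1,\dots,h_j$ and $w_v,\dots,w_{m'}$ to 0. Then $z_j=\kappa=1$, so the clause is contained in $\{h_j,\ell\}$. Since $h_j$ alone is not $\ge y_{j\ell}$ on $L$, we get $\ell<y_{j\ell}$.

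4. For $\kappa$ and any $j$, set $h_1,\dots,h_j$, as well as $z_j,\dots,z_m$ and all the $w_v$, to 0. No single $t_v$, $z_i$ or $y_{i\ell}$ is $\ge\kappa$ on $L$. The only vanishing pairs that share a scope with $\kappa$ are the pairs $\{z_j,y_{j\ell}\}$. So $y_{j\ell}<\kappa$ for some $\ell\in C_j$.

By step 2, the literals that precede $\kappa$ are free, so no two of them are complementary. By steps 3 and 4, they include a literal of every $C_j$. Making them true satisfies the formula, which gives (7b). □

## References

Dresher, B. E. (2009). *The Contrastive Hierarchy in Phonology*. Cambridge University Press.

Edelman, P. H. (1980). "Meet-distributive lattices and the anti-exchange closure". *Algebra Universalis*, 10, 290–299.

Eisner, J. (2000). "Easy and hard constraint ranking in Optimality Theory: Algorithms and complexity". In *Proceedings of SIGPHON 5* (pp. 22–33). arXiv:cs/0102019.

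Hayes, B. (2004). "Phonological acquisition in Optimality Theory: The early stages". In R. Kager, J. Pater, & W. Zonneveld (Eds.), *Constraints in Phonological Acquisition* (pp. 158–203). Cambridge University Press.

Kavvadias, D., & Sideri, M. (1998). "The inverse satisfiability problem". *SIAM Journal on Computing*, 28, 152–163.

Magri, G. (2010). "Complexity of the acquisition of phonotactics in Optimality Theory". In *Proceedings of SIGMORPHON 11* (pp. 19–27). Extended version: ROA-1138.

Magri, G. (2011). "An online model of the acquisition of phonotactics within Optimality Theory". In *Proceedings of the 33rd Annual Conference of the Cognitive Science Society*.

Magri, G. (2013). "The complexity of learning in Optimality Theory and its implications for the acquisition of phonotactics". *Linguistic Inquiry*, 44, 433–468.

Magri, G. (2014). "The error-driven ranking model of the acquisition of phonotactics: How to keep the faithfulness constraints at bay". In *Proceedings of the 2014 Joint Meeting of SIGMORPHON and SIGFSM* (pp. 10–18).

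Magri, G. (2018). "Idempotency in Optimality Theory". *Journal of Linguistics*, 54, 139–187.

Magri, G. (n.d.). "The error-driven ranking model of the early stage of the acquisition of phonotactics: An initial result on restrictiveness". Rutgers Optimality Archive.

Opatrny, J. (1979). "Total ordering problem". *SIAM Journal on Computing*, 8, 111–114.

Prince, A., & Smolensky, P. (2004). *Optimality Theory: Constraint Interaction in Generative Grammar*. Blackwell.

Prince, A., & Tesar, B. (2004). "Learning phonotactic distributions". In R. Kager, J. Pater, & W. Zonneveld (Eds.), *Constraints in Phonological Acquisition* (pp. 245–291). Cambridge University Press.

Schaefer, T. J. (1978). "The complexity of satisfiability problems". In *Proceedings of STOC 10* (pp. 216–226).

Tesar, B., & Smolensky, P. (1998). "Learnability in Optimality Theory". *Linguistic Inquiry*, 29, 229–268.
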